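# Kernels that preserve the unimodality of the hazard function, with an application to functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimate of a conditional hazard function is the hazard function of a convolution. When it is used to locate the point of highest risk, one hopes that the convolution has not split a single peak in two. We determine the kernels for which this never happens. Convolution with a nondegenerate law preserves the class of distributions with unimodal hazard if and only if that law has a log-concave density and its own hazard $r$ satisfies $r''\le 2(r')^{3/2}$ almost everywhere on the set where the density has negative slope. This is the analogue for hazard functions of Ibragimov's theorem on strong unimodality. The Gaussian, uniform and Epanechnikov kernels qualify, whereas the Gaussian kernel truncated at $A$ standard deviations qualifies exactly when $A\le2$. For independent functional data and a fixed time bandwidth, under small ball and Hölder conditions, the same criterion decides whether the spurious valleys of the estimate vanish for every unimodal conditional hazard.

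## 1 Introduction

In functional data analysis the explanatory variable is a curve or, more generally, a point of a semi-metric space. The monograph of Ferraty and Vieu (2006) develops kernel estimates of conditional distributions in this framework. These estimates smooth twice, once in the covariate and once in the response. The second smoothing is an ordinary convolution on the real line, and we study its effect on the shape of the hazard function.

### Hazard and conditional hazard

The ratio of a kernel density estimate to the corresponding survival estimate goes back to Watson and Leadbetter (1964). It was extended to a functional covariate by Ferraty, Rabhi and Vieu (2008). The time at which the hazard is largest was estimated by Quintela-del-Río (2006) without covariates, and by Rabhi, Keddani and Hammou (2015) with a functional covariate. The latter authors suppose that the true hazard has a unique maximum. In their hypothesis (H10), they also suppose that its estimate has a single critical point. This suggests the following question: *for which kernels does the smoothing of a single-peaked hazard always give a single-peaked hazard?*

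For densities the answer is classical. Ibragimov (1956) proved that a nondegenerate law preserves unimodality under convolution if and only if it has a log-concave density. Silverman (1981) and Hall, Minnotte and Zhang (2004) studied how the number of modes of a density estimate depends on the bandwidth and on the kernel.

For hazards, the monotone case is also classical. Barlow, Marshall and Proschan (1963) showed that laws with increasing hazard are closed under convolution, and Hall and Van Keilegom (2005) use smoothed distributions to calibrate a test of increasing hazard. In the unimodal case, the best result we know of is a sufficient condition: the kernel $k(t-x)$ is totally positive of order three. This follows from the variation diminishing property (Karlin, 1968, Chapter 5). It is stated for general ratios of integral transforms by Karp, Vishnyakova and Zhang (2024, Theorem 2.6); see Derbazi (2025) for sequences with several modes. That condition excludes the uniform and Epanechnikov kernels.

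We give a necessary and sufficient condition, which to our knowledge is new. The class it describes lies strictly between the kernels that are totally positive of order three and the log-concave kernels. Unlike those two classes, it is not invariant under reflection.

Let $X$ be a real random variable with density $f$ and survival function $S$. Its hazard and cumulative hazard are
$$h=f/S,\qquad \Lambda=-\log S\qquad\text{on }\{S>0\}.$$
We write $X\in\mathcal U$ if $X$ has a density and $h$ is *unimodal*. This means that, for some $\theta\in[-\infty,\infty]$, a version of $h$ is nondecreasing to the left of $\theta$ and nonincreasing to the right of $\theta$. Equivalently, $\Lambda$ is convex and then concave. The class contains the lifetimes with increasing, decreasing or upside-down bathtub hazard, the hazard being zero on the negative half-line.

The paper is arranged as follows. Section 2 introduces the estimates and the hypotheses. Section 3 gives the characterization and applies it to the usual kernels. Section 4 treats the almost complete convergence[^1] of the spurious valleys of the functional estimate. The lemmas are proved in Section 5.

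[^1]: We write $T_n=\mathcal O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|T_n|>Cu_n)<\infty$ for some constant $C$.

## 2 Nonparametric estimation with functional data

Let $(Z_i,X_i)$, $1\le i\le n$, be independent copies of $(Z,X)$, where $X$ is real and $Z$ takes values in a semi-metric space $(\mathcal F,d)$. Denote by $F^z$ the conditional distribution function of $X$ given $Z=z$. We fix a point $z$ and put $\phi_z(\delta)=\mathbb P(d(z,Z)\le\delta)$.

### The functional kernel estimates

Let $k$ be a probability density with distribution function $H$, let $\bar H=1-H$, and let $Y$ have density $k$. Given a kernel $K$ and bandwidths $h_K$, $h_H$, define
$$W_i=\frac{K(d(z,Z_i)/h_K)}{\sum_jK(d(z,Z_j)/h_K)},\qquad \widehat F^z(x)=\sum_{i=1}^nW_i\,H\Big(\frac{x-X_i}{h_H}\Big),$$
$$\widehat f^z(x)=\frac1{h_H}\sum_{i=1}^nW_i\,k\Big(\frac{x-X_i}{h_H}\Big),\qquad \widehat h^z(x)=\frac{\widehat f^z(x)}{1-\widehat F^z(x)}.$$
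We set $\widehat h^z=0$ when a denominator vanishes. Thus $\widehat h^z$ is the hazard of $\widetilde X+h_HY$, where $\widetilde X$ is independent of $Y$ and takes the value $X_i$ with probability $W_i$. Its population counterpart is the hazard $\eta^z_{h_H}$ of $X^z+h_HY$, where $X^z$ has law $F^z$ and is independent of $Y$.

Suppose that $k$ is log-concave, and let $I=(u_-,u_+)$ be the interior of its support. On $I$ put
$$s=-k'/k,\qquad r=k/\bar H,$$
where $k'$ is the right derivative. The function $s$ is nondecreasing. Since $k(u)=\int_u^{u_+}sk+k(u_+-)$, we have $r\ge s$. Hence the right derivative of $r$ satisfies
$$r'=r(r-s)\ge0. \tag{1}$$
The function $r'$ is differentiable wherever $s$ is, and so almost everywhere. Our hypotheses are the following.

**(H1)** The density $k$ is log-concave.

**(H2)** $r''(u)\le2\,r'(u)^{3/2}$ for almost every $u\in I$ such that $s(u)>0$.

**(H3)** The kernel $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$. The density $k$ has bounded variation.

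**(H4)** $h_K\to0$, $\phi_z(h_K)>0$ and $\log n/(n\phi_z(h_K))\to0$.

**(H5)** $F^z(x)<1$ for all $x$. For some $C,\alpha>0$ and all $z'$ near $z$, $\sup_x|F^{z'}(x)-F^z(x)|\le C\,d(z,z')^\alpha$.

**Remark 1** *In terms of the cumulative hazard $\Lambda_Y$ of the kernel, (H2) reads $\Lambda_Y'''\le2(\Lambda_Y'')^{3/2}$. This is one half of the self-concordance inequality of Nesterov and Nemirovskii (1994), with their constant. It is required only beyond the modes of $k$. Hypotheses (H3)–(H5) are used only in Section 4.*

**Remark 2** *Where $s>0$, put $\tau=(1-s/r)^{1/2}\in[0,1)$. Then $r'=r^2\tau^2$ and $r''=r'(2r-s)-rs'$, so that*
$$r-\sqrt{r'}=\frac{s}{1+\tau},\qquad r''-2(r')^{3/2}=r\left\{\Big(\frac{s\tau}{1+\tau}\Big)^2-s'\right\}. \tag{2}$$
*In particular, the inequality in (H2) holds at every point where $s$ is differentiable and $r'=0$.*

## 3 Kernels preserving the unimodality of the hazard function

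**Theorem 1** *Let $Y$ be a nondegenerate real random variable, and let $X$ denote a variable independent of $Y$. The following statements are equivalent.*

*(a) $X+Y\in\mathcal U$ for every $X\in\mathcal U$.*

*(b) $X+Y\in\mathcal U$ for every nonnegative $X\in\mathcal U$ whose hazard is bounded and continuous on $\mathbb R$.*

*(c) $Y$ has a density satisfying (H1), and $X+Y\in\mathcal U$ whenever the law of $X$ is a mixture of the point mass at $0$ and an exponential law.*

*(d) $Y$ has a density satisfying (H1) and (H2).*

**Proof.** Clearly (a) implies (b). Let $\mathcal U_0\subset\mathcal U$ consist of the laws whose hazard is bounded and continuous on $\mathbb R$, strictly increasing on $(-\infty,\theta]$ and strictly decreasing on $[\theta,\infty)$, for some finite $\theta$. Call a log-concave density *regular* if it is positive on $\mathbb R$ and $s$ is constant near $-\infty$ and near $+\infty$. We shall use the following approximations.

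**Lemma 1** *(i) A weak limit of laws in $\mathcal U$ belongs to $\mathcal U$, provided that it has a density.*

*(ii) Every law in $\mathcal U$ is a weak limit of laws in $\mathcal U_0$.*

*(iii) Every density satisfying (H1) and (H2) is an $L^1$ limit of regular densities satisfying (H1) and (H2).*

The necessity of (d) rests on two lemmas.

**Lemma 2** *If (b) holds, then $Y$ has a log-concave density.*

**Lemma 3** *Assume (H1). Let $s$ be differentiable at a point $u\in I$ with $s(u)>0$ and $r''(u)>2r'(u)^{3/2}$. Then there is a mixture $X$ as in (c) such that the hazard of $X+Y$ is continuous near $u$ and has a strict local minimum at $u$.*

Assume (b), and let $X$ be zero with probability $1-p$ and exponential of rate $b$ with probability $p\in(0,1]$. Consider the hazard that rises linearly from $0$ at $x=0$ to $b-2j\log p$ at $x=1/(2j)$, goes linearly to $b$ at $x=1/j$, and then stays constant. It is of the type allowed in (b), and its law converges to that of $X$ as $j\to\infty$. Lemmas 2 and 1(i) therefore give (c), the case $p=0$ following from (1). By Lemma 3, (c) implies (d).

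The sufficiency of (d) follows from the next two lemmas, the first of which is used to prove the second.

**Lemma 4** *Under (H1) and (H2), for every $\lambda>0$, the function $m_\lambda=k-\lambda\bar H$ is positive and log-concave on the interval $\{u\in I:s(u)>\lambda\}$.*

**Lemma 5** *Let $k$ be regular and satisfy (H2), and let $X\in\mathcal U_0$. Then the hazard $\eta$ of $X+Y$ is of class $\mathcal C^2$, and $\eta''(t)<0$ at every point $t$ where $\eta'(t)=0$.*

In the situation of Lemma 5, $\eta$ has no local minimum, and so it is unimodal. For general $X\in\mathcal U$ and $k$ satisfying (d), approximate both by Lemma 1(ii) and (iii). The corresponding sums converge weakly to $X+Y$, which has a density. Lemma 1(i) gives (a). $\square$

**Remark 3** *Property (a) is preserved under independent sums and increasing affine maps. Consequently, the densities satisfying (H1) and (H2) are closed under convolution, and the criterion does not depend on the bandwidth.*

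We now apply the criterion. Densities are given up to a constant factor.

**Corollary 1** *(i) Property (a) holds for the kernels $(1-u^2)^\nu\mathbf 1_{|u|<1}$ with $\nu\ge0$, and for $\exp(-|u|^\beta)$ with $\beta\ge1$. It also holds for the triangular, tricube and logistic kernels, and for gamma densities of shape at least one.*

*(ii) It holds for $e^{-u^2/2}\mathbf 1_{|u|<A}$ if and only if $A\le2$.*

*(iii) It holds for $e^{cu}\mathbf 1_{0<u<1}$ if and only if $c\ge0$. It fails for $e^{-|u|}\mathbf 1_{|u|<A}$ for every finite $A>0$.*

*(iv) It fails for some symmetric, compactly supported, log-concave kernels of class $\mathcal C^\infty$.*

**Proof.** We use two sufficient conditions.

**Lemma 6** *Assume (H1). The inequality in (H2) holds at a point $u$ with $s(u)>0$ in each of the following cases:*

*(i) $s'(u)\ge s(u)^2/4$;*

*(ii) $k(u_+-)=0$ and, on some interval $(u_1,u_+)$ containing $u$, the function $s$ is of class $\mathcal C^2$ and satisfies $s''\le2(s')^{3/2}$.*

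Condition (i) of this lemma holds almost everywhere when $k^{1/4}$ is concave on $I$. This covers the triangular and tricube kernels, and $(1-u^2)^\nu$ for $\nu\le4$. For $\nu\ge1$ we have $s'=\nu\{(1-u)^{-2}+(1+u)^{-2}\}$, so $s''\le2\nu(1-u)^{-3}\le2(s')^{3/2}$ and condition (ii) applies.

We have $s''\le0$ on $(0,\infty)$ for the logistic and gamma densities, and for $\exp(-|u|^\beta)$ with $1\le\beta\le2$. For $\beta>2$, condition (i) holds when $0<u^\beta\le4(\beta-1)/\beta$. Condition (ii) holds when $u^\beta>(\beta-2)^2/(4\beta(\beta-1))$. These two ranges cover $(0,\infty)$, which proves part (i).

For the truncated Gaussian kernel, $s(u)=u$ and $s'=1$. Lemma 6(i) applies if $A\le2$. As $u\uparrow A$ we have $r\to\infty$ and $\tau\to1$, so the expression in braces in (2) tends to $A^2/4-1$. Hence (H2) fails if $A>2$.

In part (iii), (H2) is void when $c\ge0$. In the other cases there is an interval on which $s>0$, $s'=0$ and $\tau>0$, and (2) shows that (H2) fails.

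For part (iv), convolve the Gaussian kernel truncated at $A=3$ with a rescaled copy of $\exp(-1/(1-u^2))\mathbf 1_{|u|<1}$. If the resulting kernels had property (a) at arbitrarily small scales, Lemma 1(i) would contradict part (ii). $\square$

**Remark 4** *The uniform and Epanechnikov kernels on $[-1,1]$ are not totally positive of order three. With $(x_1,x_2,x_3)=(-0.51,0,0.51)$, both satisfy*
$$\det\big(k(x_i-x_j)\big)=k(0)\{k(0)^2-2k(0.51)^2\}<0.$$
*For the uniform kernel, Theorem 1 has an actuarial meaning. The central death rate $(S(x)-S(x+1))/\int_x^{x+1}S$ is unimodal whenever the force of mortality is.*

**Remark 5** *Here is an explicit failure. Take $k(u)\propto e^{-u}\mathbf 1_{0<u<3/2}$, and let $X$ be either $0$ or exponential with mean $4$, with equal probabilities. On $(0,3/2)$ the hazard of $X+Y$ equals*
$$\frac{e^{-t}+\frac12e^{-t/4}}{e^{-t}+2e^{-t/4}-3e^{-3/2}}.$$
*Its values at $0+$, $1$ and $\frac32-$ are approximately $0.644$, $0.603$ and $0.611$.*

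## 4 Almost complete convergence of the spurious valleys

Let $\mathcal S$ be a compact interval. The depth of the deepest valley of a function $\psi$ on $\mathcal S$ is
$$D(\psi)=\sup\big\{\min(\psi(x_1),\psi(x_3))-\psi(x_2):\ x_1\le x_2\le x_3\text{ in }\mathcal S\big\}.$$
A continuous function $\psi$ is unimodal on $\mathcal S$ exactly when $D(\psi)=0$. Moreover,
$$|D(\psi_1)-D(\psi_2)|\le2\sup_{\mathcal S}|\psi_1-\psi_2|. \tag{3}$$

**Theorem 2** *Assume (H3) and (H4).*

*(i) Suppose that (H1), (H2) and (H5) hold and that $F^z\in\mathcal U$. Then, for every compact interval $\mathcal S$ and every $h_0>0$,*
$$\sup_{0<h_H\le h_0}h_H\,D(\widehat h^z)=\mathcal O(h_K^\alpha)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_z(h_K)}}\right).$$

*(ii) Suppose that (H1) or (H2) fails, and fix $h_H>0$. Then there are a nonnegative $X\in\mathcal U$, independent of $Z$ and with bounded continuous hazard, a compact interval $\mathcal S\subset(0,\infty)$ and $\delta>0$ such that*
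$$\sum_n\mathbb P\big(D(\widehat h^z)\le\delta\big)<\infty .$$

**Proof.** We compare the estimate with its population counterpart.

**Lemma 7** *Under (H3)–(H5), for every compact interval $\mathcal S$ and every $h_0>0$,*
$$\sup_{0<h_H\le h_0}h_H\sup_{x\in\mathcal S}|\widehat h^z(x)-\eta^z_{h_H}(x)|=\mathcal O(h_K^\alpha)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_z(h_K)}}\right).$$

In case (i), $\eta^z_{h_H}$ is continuous, and Theorem 1 gives $D(\eta^z_{h_H})=0$ for every $h_H$. The claim follows from (3) and Lemma 7.

In case (ii), statement (b) of Theorem 1 fails for the variable $h_HY$. Hence there is an $X$ of the required type such that the hazard of $X+h_HY$ has a valley of some depth $2\delta>0$ on a compact interval. After translating $X$ to the right, this interval lies in $(0,\infty)$. Take $X$ independent of $Z$, so that (H5) holds, and apply (3) and Lemma 7. $\square$

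**Remark 6** *The bound in (i) has no bias term in $h_H$, and it requires no smoothness of the hazard in time. The model in (ii) depends on $h_H$. Part (ii) therefore does not conflict with consistency results in which the hazard is fixed and $h_H\to0$.*

## 5 Proofs of technical lemmas

**Proof of Lemma 1.** (i) The cumulative hazards $\Lambda_j$ converge pointwise to $\Lambda$ on $\{S>0\}$. Along a subsequence, their turning points converge to some $\theta\in[-\infty,\infty]$. Then $\Lambda$ is convex to the left of $\theta$ and concave to its right.

(ii) If $S$ vanishes at a finite point, then $\Lambda$ tends to infinity at the first such point. In that case $h$ is nondecreasing, and we put $h=\infty$ on $\{S=0\}$. In all cases $\min(h,j)\mathbf 1_{[-j,j]}$ is unimodal. It is within $1/j$ in $L^1$ of a continuous, compactly supported, unimodal function $q_j\ge0$, with a mode at some point $\theta_j$.

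Let $\omega(x)=e^x$ for $x\le0$ and $\omega(x)=1/(1+x)$ for $x>0$. Choose $\epsilon_j>0$ such that $\epsilon_j\int_{-\infty}^j\omega(x-\theta_j)\,dx\le1/j$. Then $q_j+\epsilon_j\omega(\cdot-\theta_j)$ is the hazard of a law in $\mathcal U_0$, and its cumulative hazard converges pointwise to $\Lambda$.

(iii) Take $w<v$ in $I$ and put $\rho=k(w)/H(w)$. Keep $k$ on $[w,v]$. Replace it by $k(v)e^{-r(v)(u-v)}$ for $u>v$, and by $k(w)e^{\rho(u-w)}$ for $u<w$. Each tail keeps its mass.

We have $r(v)\ge s(v)$ and, by reflection, $-\rho\le s(w)$. So the new density is log-concave and regular. Its hazard is unchanged on $(w,v)$ and constant on $(v,\infty)$, while its function $s$ is negative on $(-\infty,w)$. Hence it satisfies (H2). Now let $w\downarrow u_-$ and $v\uparrow u_+$. $\square$

**Proof of Lemma 2.** Let $q$ be a continuous unimodal density with compact support in $(0,\infty)$ and with a mode at $x_*$. For $0<\epsilon<q(x_*)$, let $X_\epsilon$ have hazard $\epsilon q$ on $(-\infty,x_*]$ and $\epsilon\max(q,\epsilon)$ on $(x_*,\infty)$. This variable is allowed in (b).

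As $\epsilon\to0$, its survival function $S_\epsilon$ tends to $1$ pointwise. Its density satisfies $f_\epsilon/\epsilon\le q(x_*)$ and $f_\epsilon/\epsilon\to q$ pointwise. By bounded convergence,
$$\frac1\epsilon\,\frac{\mathbb Ef_\epsilon(t-Y)}{\mathbb ES_\epsilon(t-Y)}\longrightarrow\mathbb E\,q(t-Y)\qquad\text{for every }t.$$
By (b), the left-hand side is a continuous unimodal function of $t$. Hence the limit is unimodal too.

Translates of such densities $q$ are weakly dense among unimodal laws, and the class of unimodal laws is weakly closed (Dharmadhikari and Joag-Dev, 1988, Chapter 1). Thus the convolution of the law of $Y$ with every unimodal law is unimodal. By Ibragimov's theorem, stated in Section 1, $Y$ has a log-concave density. $\square$

**Proof of Lemma 3.** By Remark 2, $r'(u)>0$ and $\lambda:=r(u)-\sqrt{r'(u)}>0$. For $p\in(0,1)$, let $X$ be zero with probability $1-p$ and exponential of rate $b=(1-p)\lambda$ with probability $p$. Put
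$$E(t)=\int_{-\infty}^te^{-b(t-v)}k(v)\,dv,\qquad\text{so that } E'=k-bE .$$
The survival function and the density of $X+Y$ are $G=\bar H+pE$ and $g=(1-p)k+pbE$. Hence
$$\Phi:=g-\lambda G=(1-p)k-\lambda\bar H-p^2\lambda E .$$
The value $\Phi(u)$ is continuous in $p$. It tends to $\bar H(u)\sqrt{r'(u)}>0$ as $p\to0$, and to $-\lambda$ as $p\to1$. Choose $p$ so that $\Phi(u)=0$.

The function $\Phi$ is locally Lipschitz on $I$. Using $k'=\bar H(r'-r^2)$, we obtain
$$\Phi'+b\Phi=(1-p)(k'+2\lambda k-\lambda^2\bar H)=(1-p)\,\bar H\,\{r'-(r-\lambda)^2\}.$$
The expression in braces vanishes at $u$, and its derivative there is $r''(u)-2r'(u)^{3/2}>0$. So it is negative just to the left of $u$ and positive just to the right. Therefore $e^{bt}\Phi(t)$ has a strict local minimum at $u$, equal to zero. That is, $g/G=\lambda$ at $u$, and $g/G>\lambda$ at all other points near $u$. $\square$

**Proof of Lemma 4.** On the interval considered, $r\ge s>\lambda$. Hence $m_\lambda=\bar H(r-\lambda)>0$. By (1),
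$$\gamma_\lambda:=-\frac{m_\lambda'}{m_\lambda}=\frac{r}{r-\lambda}\,(s-\lambda)=r-\frac{r'}{r-\lambda}.$$
This is the product of a positive locally Lipschitz function and a nondecreasing function. So the singular part of the measure $d\gamma_\lambda$ is nonnegative. Wherever $s$ is differentiable, the inequality of arithmetic and geometric means gives
$$(r-\lambda)\gamma_\lambda'=r'(r-\lambda)+\frac{(r')^2}{r-\lambda}-r''\ \ge\ 2(r')^{3/2}-r'', \tag{4}$$
with equality when $r-\lambda=\sqrt{r'}$. By (H2), $\gamma_\lambda$ is nondecreasing. $\square$

**Proof of Lemma 5.** Let $s_-<0<s_+$ be the values of $s$ near $-\infty$ and $+\infty$. Let $f$, $S$, $h$ and $\theta$ refer to $X$, and write
$$G(t)=\mathbb E\bar H(t-X),\qquad g(t)=\mathbb Ek(t-X),\qquad \eta=g/G .$$
The density $f=hS$ is bounded and continuous, and $k'$ has bounded variation. Hence $g''=f*dk'$ is continuous, and $\eta$ is of class $\mathcal C^2$.

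Fix $t$ with $\eta'(t)=0$, and put $\lambda=\eta(t)>0$. Define
$$a(x)=k(t-x),\qquad m(x)=m_\lambda(t-x),\qquad y(x)=s(t-x)-\lambda,$$
taking the right-continuous version of $y$. Then $y$ is bounded and nonincreasing, and
$$m'=ya,\qquad a'=(y+\lambda)a .$$
The function $g-\lambda G=G(\eta-\lambda)$ is the convolution of $f$ with $m_\lambda$. Evaluating it and its first two derivatives at $t$ gives
$$\int mf=0,\qquad\int m'f=0,\qquad\int f\,dm'=G(t)\eta''(t). \tag{5}$$

Introduce the following two functions, for which the second expressions come from integration by parts:
$$T(x)=\int_{-\infty}^xSm'=S(x)m(x)+\int_{-\infty}^xfm, \tag{6}$$
$$V(x)=\int_{(-\infty,x]}S\,dm'=S(x)m'(x)+\int_{-\infty}^xfm'. \tag{7}$$
By (5), both vanish at $\pm\infty$.

We have $T'=Say$, and $y<0$ near $+\infty$. Since $\int T'=0$, the set $\{y>0\}$ is a nonempty half-line $(-\infty,x_0)$. So $T$ increases strictly up to $x_0$, is nonincreasing afterwards, and decreases strictly to zero near $+\infty$. Therefore $T>0$ on $\mathbb R$, and we may put $\Gamma=V/T$.

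Near $-\infty$ we have $dm'=s_+m'\,dx$, and near $+\infty$ we have $dm'=s_-m'\,dx$. Hence $\Gamma=s_+$ near $-\infty$ and $\Gamma=s_-$ near $+\infty$. We show that $\Gamma$ is nonincreasing, starting from the identity of measures
$$T\,d\Gamma=S\,(dm'-\Gamma m'\,dx). \tag{8}$$

- *Concerning $(-\infty,x_0)$.* By Lemma 4, $m>0$ on this half-line, and $\kappa=m'/m$ is positive and nonincreasing there. Comparing (6) and (7) term by term gives $V(x)\ge\kappa(x)T(x)$, that is, $\Gamma\ge\kappa$. Hence
$$dm'=m\,d\kappa+\kappa m'\,dx\le\Gamma m'\,dx,$$
and (8) is nonpositive.

- *Concerning $[x_0,\infty)$.* Here $y\le0$ and
$$dm'-\Gamma m'\,dx=a\,dy+a\,y\,(y+\lambda-\Gamma)\,dx .$$
Since $dy\le0$, it suffices to prove that $\Gamma\le y+\lambda$. Put $\mu=(h-\lambda)Sa$. From $m'=a'-\lambda a$ and from (7), we obtain
$$T(x)=S(x)a(x)+\int_{-\infty}^x\mu,\qquad V(x)-\lambda T(x)=S(x)a(x)y(x)+\int_{-\infty}^xy\mu .$$
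Letting $x\to\infty$ gives $\int\mu=\int y\mu=0$. Since $y$ is nonincreasing, the same two identities give
$$V(x)-(\lambda+y(x))T(x)=\int_{\mathbb R}\varphi(y(\xi))\,\mu(\xi)\,d\xi,\qquad\text{where }\varphi(v)=(v-y(x))_+ . \tag{9}$$

  We now use the classical chord argument for convex functions (see Karlin and Novikoff, 1963). The set $J=\{h>\lambda\}=\{\mu>0\}$ is an interval, because $h$ is unimodal. It is nonempty, because $\int\mu=0$ and $h$ is not constant. Let $[y_1,y_2]$ be the smallest closed interval containing $y(J)$. Let $\ell$ be the affine function equal to $\varphi$ at $y_1$ and $y_2$, or a supporting line of $\varphi$ at $y_1$ if $y_1=y_2$.

  On $J$ we have $\varphi(y)\le\ell(y)$ and $\mu>0$. Outside $J$ we have $y\notin(y_1,y_2)$, so that $\varphi(y)\ge\ell(y)$, while $\mu\le0$. Consequently
$$\int\varphi(y)\mu\le\int\ell(y)\mu=0 .$$
By (9), $\Gamma\le y+\lambda$, as required.

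It remains to integrate by parts against $h$, which is continuous and has bounded variation. By (5),
$$\int T\,dh=-\int fm'=0,\qquad\int V\,dh=-\int f\,dm'=-G(t)\eta''(t).$$
Therefore
$$-G(t)\eta''(t)=\int\big(\Gamma(x)-\Gamma(\theta)\big)\,T(x)\,dh(x).$$
To the left of $\theta$, both $\Gamma-\Gamma(\theta)$ and $dh$ are nonnegative. To the right of $\theta$, both are nonpositive. Finally, $\Gamma(\theta)$ differs from at least one of $s_+$ and $s_-$, and $h$ is strictly monotone on each side of $\theta$. The integral is thus strictly positive, and $\eta''(t)<0$. $\square$

**Proof of Lemma 6.** Case (i) follows from (2), since $\tau/(1+\tau)\le1/2$.

In case (ii), Remark 2 allows us to suppose that $r'(u)>0$. It also gives $\lambda:=r(u)-\sqrt{r'(u)}\in(0,s(u))$. On the open interval $\{v\in(u_1,u_+):s(v)>\lambda\}$, which contains $u$, we have
$$\big(\log((s-\lambda)k)\big)''=\frac1{s-\lambda}\Big\{s''-\frac{(s')^2}{s-\lambda}-s'(s-\lambda)\Big\}\le\frac{s''-2(s')^{3/2}}{s-\lambda}\le0 .$$
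Since $k(u_+-)=0$, we can write $m_\lambda(v)=\int_v^{u_+}(s-\lambda)k$. The tail integral of a log-concave function is log-concave, by (1). Hence $\gamma_\lambda'(u)\ge0$. The equality case of (4), which does not use (H2), gives $r''(u)\le2r'(u)^{3/2}$. $\square$

**Proof of Lemma 7.** Write $\phi=\phi_z(h_K)$, and put
$$\widetilde F(x)=\sum_iW_i\mathbf 1_{X_i\le x},\qquad F^*=\sum_iW_iF^{Z_i},\qquad\epsilon_n=\|\widetilde F-F^z\|_\infty .$$
By Chernoff's inequality, at least $n\phi/2$ of the $Z_i$ lie within distance $h_K$ of $z$, except on an event of probability at most $e^{-n\phi/8}$. These probabilities are summable by (H4). Outside this event, (H3) and (H5) give, for large $n$,
$$\sum_iW_i^2\le\max_iW_i\le\frac{C}{n\phi},\qquad\|F^*-F^z\|_\infty\le Ch_K^\alpha .$$

Condition on the $Z_i$. Apply Hoeffding's inequality to $\widetilde F-F^*$, and to its left limits, at the quantiles of $F^*$ of orders $j/n$, $1\le j<n$. By monotonicity of $\widetilde F$ and $F^*$,
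$$\mathbb P\big(\|\widetilde F-F^*\|_\infty>\epsilon+1/n\ \big|\ Z_1,\dots,Z_n\big)\le4n\exp(-2\epsilon^2n\phi/C).$$
Taking $\epsilon$ to be a large multiple of $\sqrt{\log n/(n\phi)}$ yields
$$\epsilon_n=\mathcal O(h_K^\alpha)+\mathcal O_{a.co.}\Big(\sqrt{\log n/(n\phi)}\Big). \tag{10}$$

Let $g$ and $G$ be the density and the survival function of $X^z+h_HY$. Let $\|k\|_{BV}$ be the total variation of $k$. Integration by parts gives, for every $h_H$,
$$\|1-\widehat F^z-G\|_\infty\le\epsilon_n,\qquad\|\widehat f^z-g\|_\infty\le\frac{\|k\|_{BV}\,\epsilon_n}{h_H}.$$
We also have $\|g\|_\infty\le\|k\|_\infty/h_H$.

Choose $M>0$ with $\mathbb P(Y\ge-M)\ge1/2$. For $x\in\mathcal S$ and $h_H\le h_0$,
$$G(x)\ge c:=\tfrac12\{1-F^z(\max\mathcal S+h_0M)\}>0 .$$
On the event $\{\epsilon_n\le c/2\}$, it follows that $h_H|\widehat h^z-g/G|\le C'\epsilon_n$ on $\mathcal S$, where $C'$ does not depend on $h_H$. By (10) and (H4), the complements of these events have summable probabilities. The lemma now follows from (10). $\square$
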